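# A Short Proof of Regret Separation Under Unmeasured Confounding

Claude

*Autonomous unpublished manuscript*

## Abstract

When outcomes are recorded only for the cases that an existing policy selects, the difference in false negative rates between that policy and a proposed one can in general only be bounded. Guerdan, Coston, Wu and Holstein (2023) gave a closed-form interval for this difference. They proved, through four algebraic cases, that it lies strictly inside the interval obtained by bounding each rate separately. We derive this separation from a single observation: both rates increase strictly with the mass of positives that both policies miss, and that mass cannot be at both ends of its range at once. The argument keeps the original hypotheses and needs no case analysis, common denominators or factorization. We also give short, self-contained proofs of the closed-form interval, its sharpness, and the exact gain at each endpoint.

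## 1 Introduction

Guidance on AI risk asks developers to show that a system works before it is deployed [Tabassi, 2023]. One test is whether the system would miss fewer positive cases than the policy already in use. The data for this test are incomplete, because the existing policy decided whose outcomes were recorded, possibly using information that was never logged.

Guerdan et al. [2023] compare two ways to bound the difference in false negative rates (FNR), which they call the regret. The *two step* method bounds each rate and subtracts. The *one step* method bounds the difference itself. Their main result is a formula for the one step interval (their Theorem 3.1), together with its strict improvement on the two step interval at both ends (their Theorem 3.2). Their proof of the improvement treats each endpoint with each possible sign. In each of the four cases, three fractions are combined and the numerator is factored.

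We show that this computation can be dropped. Our contributions are as follows:

- We prove strict separation with one inequality between increasing functions. It covers both endpoints and both signs (§ 3.1).
- We obtain the one step formula from the same monotonicity table and verify that it is sharp (§ 3.1). No result of the source paper is assumed.
- We identify the gain at each endpoint as the smaller of two increments (§ 3.2). This also yields the quantitative FNR separation of Guerdan et al. [2024].

## 2 Problem formulation

We use the setting of Guerdan et al. [2023]. Let $D,T\in\{0,1\}$ be the actions of the status quo policy $\pi_0$ and the proposed policy $\pi$. The potential outcome $Y(1)\in\{0,1\}$ is observed only when $D=1$, and $p(Y(1)=1)>0$. The regret is

$$R(\pi,\pi_0)=p(T=0\mid Y(1)=1)-p(D=0\mid Y(1)=1).$$

Put $v_{td}=p(T=t,D=d,Y(1)=1)$. The data determine $v_{01}$ and $v_{11}$. The two unknowns are $a=v_{00}$, the positives missed by both policies, and $b=v_{10}$, the positives missed only by $\pi_0$. They lie in a given box

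$$B=[\underline a,\overline a]\times[\underline b,\overline b]\subset[0,\infty)^2 .$$

Write $S=S(a,b)=a+b+v_{01}+v_{11}$ for the total mass of positives. The false negative rates of $\pi$ and $\pi_0$ are, respectively,

$$f(a,b)=\frac{a+v_{01}}{S}=1-\frac{b+v_{11}}{S},\qquad g(a,b)=\frac{a+b}{S}=1-\frac{v_{01}+v_{11}}{S}. \tag{1}$$

The regret is therefore

$$R(a,b)=f(a,b)-g(a,b)=\frac{v_{01}-b}{S}. \tag{2}$$

We take $S>0$ throughout $B$, which is automatic when $v_{11}>0$. The remaining degenerate situation is covered at the end of Appendix A.1.

The two step method uses the four bounds

$$\begin{aligned}
\underline{FNR}(\pi)&=f(\underline a,\overline b), & \overline{FNR}(\pi)&=f(\overline a,\underline b),\\
\underline{FNR}(\pi_0)&=g(\underline a,\underline b), & \overline{FNR}(\pi_0)&=g(\overline a,\overline b).
\end{aligned} \tag{3}$$

Written out, these are equations (5) and (11) of Guerdan et al. [2023].

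## 3 Methodology

We state the main result in § 3.1, keeping the original numbering, and quantify it in § 3.2. Appendix A.1 contains the complete proofs.

### 3.1 Regret bounds and their separation

**Theorem 3.1** (Guerdan et al., 2023). *The regret lies in $[\underline R,\overline R]$, where*

$$\begin{aligned}
\underline R&=\frac{v_{01}-\overline b}{\gamma_L+\overline b+v_{01}+v_{11}}, &\gamma_L&=\begin{cases}\overline a,& v_{01}>\overline b,\\ \underline a,& v_{01}\le \overline b,\end{cases}\\[4pt]
\overline R&=\frac{v_{01}-\underline b}{\gamma_U+\underline b+v_{01}+v_{11}}, &\gamma_U&=\begin{cases}\underline a,& v_{01}>\underline b,\\ \overline a,& v_{01}\le \underline b.\end{cases}
\end{aligned}$$

*This interval is exactly the range of $R$ on $B$.*

**Theorem 3.2** (Guerdan et al., 2023). *If $\underline a<\overline a$ and $v_{11}>0$, then*

$$\underline{FNR}(\pi)-\overline{FNR}(\pi_0)<\underline R
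\qquad\text{and}\qquad
\overline R<\overline{FNR}(\pi)-\underline{FNR}(\pi_0).$$

The reason becomes visible once the regret is left in the form $f-g$. Both upper bounds set $b=\underline b$. Suppressing $b$, the second inequality reads

$$f(\gamma_U)-g(\gamma_U)<f(\overline a)-g(\underline a).$$

This holds for any two strictly increasing functions, wherever $\gamma_U$ lies in $[\underline a,\overline a]$. The rule for choosing $\gamma_U$, which produces the cases in the original proof, plays no role.

### 3.2 Size of the improvement

Let $\alpha=\overline a-\underline a$. For fixed $b$, let $\Delta(b)$ be the smaller of the amounts by which $f$ and $g$ rise as $a$ goes from $\underline a$ to $\overline a$.

**Proposition 3.3.** *The one step method improves the upper endpoint by exactly $\Delta(\underline b)$ and the lower endpoint by exactly $\Delta(\overline b)$. Moreover,*

$$\Delta(b)=\frac{\alpha\,\bigl(v_{11}+\min\{b,v_{01}\}\bigr)}{S(\underline a,b)\,S(\overline a,b)} .$$

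In particular, the interval shrinks by at least $2\alpha v_{11}/S(\overline a,\overline b)^2$. This is the bound for class-conditional rates in the regret separation theorem of Guerdan et al. [2024]. The proposition is not needed for Theorems 3.1 and 3.2.

## 4 Example

Take $v_{01}=0.2$, $v_{11}=0.1$ and $B=[0,0.3]\times[0,0.1]$. The values at the corners are:

| $(a,b)$ | $f$ | $g$ | $R$ |
|---|---|---|---|
| $(0,\,0)$ | $2/3$ | $0$ | $2/3$ |
| $(0.3,\,0)$ | $5/6$ | $1/2$ | $1/3$ |
| $(0,\,0.1)$ | $1/2$ | $1/4$ | $1/4$ |
| $(0.3,\,0.1)$ | $5/7$ | $4/7$ | $1/7$ |

The one step interval is $[1/7,\,2/3]$, which shows that $\pi$ has the higher FNR. The two step interval is $[-1/14,\,5/6]$, which leaves the sign open. Each of its endpoints takes $f$ and $g$ from rows with different values of $a$. The gains at the two ends are $3/14$ and $1/6$, in agreement with Proposition 3.3.

## 5 Discussion

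The simplification lies in Theorem 3.2, where one monotonicity inequality replaces four rational identities. The original argument for Theorem 3.1 is already brief: it derives (2) and then asserts the bounds. We supply the justification for that step. Their instrumental variable result (their Theorem 3.3) is a separate way of constructing the box $B$, and we neither use nor reprove it.

Our separation argument does not need to know where the regret is extremal, so it applies to other performance measures without first solving for their bounds (Appendix A.2). It does need $a$ to be free to vary while $b$ is held fixed. If the prevalence $S$ were known, for example, then $g$ would be known too, and the two methods would agree on the restricted feasible set.

## 6 Related work

Lakkaraju et al. [2017] formulate the selective labels problem, and Rambachan et al. [2022] bound the performance of a single predictor under confounding. The two theorems above and the decomposition into the $v_{td}$ are due to Guerdan et al. [2023], who also trace the improvement to the cell $v_{00}$. The numerators in Proposition 3.3 appear case by case in their proof. Guerdan et al. [2024] extend the framework to further measures, quantify the separation, and note that monotonicity yields closed-form endpoints. Our comparison of proofs is with the 2023 paper; we have not examined the appendix of the 2024 paper.

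The ingredients of our proof are standard. Subtracting separate bounds loses sharpness when the two extremes cannot occur together, a phenomenon known in interval analysis as the dependency problem [Moore et al., 2009]. Honavar et al. [2026, Lemma 2.6] state this criterion for partial identification, and their § 6.2 uses the monotonicity of a single error rate under selective labels. Qi and Xiong [2026] use the same criterion for treatment effects across environments. Our sharpness argument fills in missing outcomes in the manner of Manski [1990]. What we add is the observation that strict monotonicity in the single coordinate $v_{00}$ proves all of Theorem 3.2.

Direct bounds on performance differences have also been developed for classification risk [Ben-Michael et al., 2024], Brier risk [Choi et al., 2026] and $F_1$ scores [Fernández-Barrios et al., 2026]. Choi et al. find a related same-direction condition: their improvement is strict when two predictions fall on the same side of $1/2$ on a positive fraction of the uncertain cases.

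## References

E. Ben-Michael, D. J. Greiner, M. Huang, K. Imai, Z. Jiang, and S. Shin. Does AI help humans make better decisions? A statistical evaluation framework for experimental and observational studies. arXiv:2403.12108, 2024.

W. G. Choi, S.-H. Kim, and M. S. Kim. Comparing survival prediction models with sharp bounds on Brier-risk differences before local outcomes are available. arXiv:2610.09658, 2026.

R. Fernández-Barrios, I. Pastor-López, A. González-Santocildes, and P. García Bringas. When disagreement labels do not identify F1 rankings. arXiv:2611.01712, 2026.

L. Guerdan, A. Coston, Z. S. Wu, and K. Holstein. Policy comparison under unmeasured confounding. *Workshop on Regulatable Machine Learning at NeurIPS*, 2023.

L. Guerdan, A. Coston, K. Holstein, and Z. S. Wu. Predictive performance comparison of decision policies under confounding. *ICML*, 2024. arXiv:2404.00848.

V. G. Honavar, N. Zhang, and Z. Liu. Bounding causal effects under minimal assumptions: A tutorial. arXiv:2612.23766, 2026.

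H. Lakkaraju, J. Kleinberg, J. Leskovec, J. Ludwig, and S. Mullainathan. The selective labels problem: Evaluating algorithmic predictions in the presence of unobservables. *KDD*, pages 275–284, 2017.

C. F. Manski. Nonparametric bounds on treatment effects. *American Economic Review*, 80(2):319–323, 1990.

R. E. Moore, R. B. Kearfott, and M. J. Cloud. *Introduction to Interval Analysis*. SIAM, 2009.

Y. Qi and X. Xiong. The missing corner: When sharp causal bounds fail to compose. arXiv:2610.08197, 2026.

A. Rambachan, A. Coston, and E. Kennedy. Counterfactual risk assessments under unmeasured confounding. arXiv:2212.09844, 2022.

E. Tabassi. *Artificial Intelligence Risk Management Framework (AI RMF 1.0)*. NIST, 2023.

## A Appendix

### A.1 Proofs

For each rate and each variable, (1) gives an expression in which that variable occurs only in the denominator $S$. We can therefore read off the following table.

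| | $f$ | $g$ |
|---|---|---|
| in $a$ | nondecreasing; strictly increasing if $v_{11}>0$ | nondecreasing; strictly increasing if $v_{11}>0$ |
| in $b$ | nonincreasing | nondecreasing |

In particular, the four numbers in (3) are the minima and maxima of $f$ and $g$ on $B$.

**Proof of Theorem 3.1.** By the second row, $R=f-g$ is smallest at $b=\overline b$ and largest at $b=\underline b$, for every $a$. With $b$ fixed, increasing $a$ moves $R=(v_{01}-b)/S$ toward zero. So $R$ decreases in $a$ if $v_{01}>b$, and is nondecreasing otherwise. Its minimum on $B$ is thus $R(\gamma_L,\overline b)=\underline R$, and its maximum is $R(\gamma_U,\underline b)=\overline R$. By continuity it takes every value in between. $\square$

**Proof of Theorem 3.2.** Both $f$ and $g$ increase strictly in $a$, and $a$ cannot equal both $\underline a$ and $\overline a$. Hence, for every $(a,b)\in B$,

$$f(\underline a,b)-g(\overline a,b)\;<\;f(a,b)-g(a,b)\;<\;f(\overline a,b)-g(\underline a,b). \tag{4}$$

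By (3), the left inequality at $(\gamma_L,\overline b)$ and the right inequality at $(\gamma_U,\underline b)$ are the two claims. $\square$

This proves the main result. We now compute the exact gain.

**Proof of Proposition 3.3.** Fix $b$ and suppress it. Since $R$ is monotone in $a$, its extreme values are $R(\underline a)$ and $R(\overline a)$. The distances from these two values to either outer term of (4) are, in some order,

$$f(\overline a)-f(\underline a)\qquad\text{and}\qquad g(\overline a)-g(\underline a).$$

The gap on either side is the smaller distance, $\Delta(b)$. Take $b=\underline b$ for the upper endpoint and $b=\overline b$ for the lower. By (1), the two increments equal $b+v_{11}$ and $v_{01}+v_{11}$, each multiplied by

$$\frac1{S(\underline a,b)}-\frac1{S(\overline a,b)}=\frac{\alpha}{S(\underline a,b)\,S(\overline a,b)}.\qquad\square$$

**Sharpness over distributions.** Suppose that $B$ respects the trivial limits $\overline a\le p(T=0,D=0)$ and $\overline b\le p(T=1,D=0)$. Choose any $(v_{00},v_{10})\in B$. On each event $\{T=t,D=0\}$ of positive probability, redraw $Y(1)$ as a Bernoulli variable with mean $v_{t0}/p(T=t,D=0)$. This realizes the chosen point and changes nothing observed. So no value in $[\underline R,\overline R]$ can be excluded using only the data and $B$.

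**The degenerate box.** The sum $S$ vanishes somewhere on $B$ only if $\underline a=\underline b=v_{01}=v_{11}=0$, which Theorem 3.2 excludes. In that situation the true regret is $-b/(a+b)\in[-1,0]$. The formulas for $\underline R$ and $\overline R$ equal $-1$ and $0$ whenever they are defined, so the bounds of Theorem 3.1 still hold.

### A.2 Other performance measures

The true positive rate is $1-FNR$, so its regret interval is $[-\overline R,-\underline R]$ and the same separation holds. Replacing the event $Y(1)=1$ by $Y(1)=0$ throughout gives the corresponding results for true negative and false positive rates.

More generally, let $f$ and $g$ be any continuous functions on $B$ that are strictly monotone in $a$ in the same direction, and let $\underline a<\overline a$. Then

$$\min_B f-\max_B g<\min_B(f-g)\le\max_B(f-g)<\max_B f-\min_B g .$$

To see this, apply (4) at a minimizer and a maximizer of $f-g$, interchanging $\underline a$ and $\overline a$ if both functions decrease. For example, the $F_1$ scores of the two policies are

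$$\frac{2(b+v_{11})}{S+p(T=1)}\qquad\text{and}\qquad\frac{2(v_{01}+v_{11})}{S+p(D=1)} .$$

Both decrease strictly in $a$ when $v_{11}>0$. Strict separation therefore holds for the $F_1$ regret under the hypotheses of Theorem 3.2.
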